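# A Trade-off between Worst-Case and Typical Supports for Orthogonal Matching Pursuit and Sensing Matrices over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deterministic sensing matrices are usually designed for the worst support and then tested by orthogonal matching pursuit (OMP) on random supports. We show that these two aims compete. Call a set recoverable if OMP finds every signal supported in it without a wrong selection. For a real $s\times t$ matrix with unit columns, let $K_0$ be the largest size at which all sets are recoverable, and $K_1$ the largest size at which at least half are. We prove that
$$s\ge c\min\{t,\;K_1(K_0+\ln K_1)\}$$
for every such matrix with $K_0\ge2$. Explicit binary matrices attain this order for all prescribed levels, provided $t$ is polynomially bounded in the typical level. A subfamily of the subspace matrices of Liu and Jie satisfies $K_0K_1\ge(1/4-o(1))s$ when its column weight grows faster than $\ln t$. Suitable members have $K_1$ of order $s/\ln s$, whereas DeVore's matrices of fixed degree at least two have $K_1=O(\sqrt s)$.

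**Key–Words:** Compressed sensing matrices, Orthogonal matching pursuit, Singular linear spaces, Coherence, Density.

## 1 Introduction

Compressed sensing acquires a sparse signal $x\in\mathbb R^t$ through a short measurement vector $y=\Phi x\in\mathbb R^s$ [1, 2]. Throughout this paper $\Phi$ is real and has unit columns $\varphi_1,\dots,\varphi_t$. We write $G_{ij}=\langle\varphi_i,\varphi_j\rangle$ and $[t]=\{1,\dots,t\}$.

A common decoder is OMP. At each step it selects a column whose inner product with the residual is largest in absolute value. The new residual is the component of $y$ orthogonal to all selected columns. Guarantees for deterministic matrices usually cover every support, while simulations draw the support at random. How well can one matrix do in both respects?

**Definition 1.** *A set $S\subseteq[t]$ is recoverable if, for every $x$ supported in $S$ and every way of breaking ties, OMP selects only indices of $\operatorname{supp}x$ and returns $x$ after $\|x\|_0$ steps. Let $K_0(\Phi)$ be the largest $k\le t$ such that all $k$-sets are recoverable. Let $K_1(\Phi)$ be the largest $k\le t$ such that at least half of them are.*

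Tropp's exact recovery condition and its converse give the following description.

**Lemma 2.** *[3] A set $S$ is recoverable if and only if, for every $T\subseteq S$, the submatrix $\Phi_T$ has independent columns and $\|\Phi_T^\dagger\varphi_j\|_1<1$ for all $j\notin T$.*

Thus $K_0\le K_1\le s$, and subsets of recoverable sets are recoverable.

**Definition 3.** *The coherence and the density of $\Phi$ are*
$$\mu(\Phi)=\max_{i\ne j}|G_{ij}|,\qquad a(\Phi)=\max_j\frac1t\sum_{i=1}^t|G_{ij}|.$$

All $k$-sets are recoverable when $(2k-1)\mu<1$ [3]. For a normalized binary matrix with constant row weight and constant column weight $\omega$, the density equals $\omega/s$. Welch's inequality $\sum_{i,j}G_{ij}^2\ge t^2/s$ [4] gives
$$\frac1s\le\frac1t+\mu(\Phi)a(\Phi).\tag{1}$$

DeVore [5] constructed matrices of small coherence from polynomials over finite fields. Liu and Jie [6] used subspaces of singular linear spaces. They compared their matrices with DeVore's by sparsity level, compression ratio and the ratio $\omega/s$, and by an OMP simulation.

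Several kinds of results on OMP are known. Tropp and Gilbert [7] recover one fixed signal with $O(k\ln t)$ random measurements, and [8] studies a variant of OMP for sparse random binary matrices. Schnass [9] treats random signals with decaying coefficients. Davenport and Wakin [10] obtain uniform recovery with $O(k^2\ln t)$ rows, and Rauhut [11] shows that certain random matrices fail uniformly when $s\lesssim k^{3/2}$. Rank bounds [12, 13] apply to linear decoders that estimate each coordinate to a fixed accuracy. They do not directly apply to OMP, which needs no margin and may work with nearly parallel columns.

In group testing, the Kautz–Singleton matrices [14] are known to do much better on random supports than on worst-case supports [15]. The optimal number of tests for random supports has order $\min\{t,k\ln t\}$ [16].

In this paper we prove three results.

1. Every matrix with $K_0\ge1$ can be replaced by one with the same number of rows, a constant fraction as many columns, coherence $O(1/K_0)$ and density $O(1/K_1)$ (Theorem 10).
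2. For $2\le k_0\le k_1\le t\le k_1^A$, the least number of rows that permits $K_0\ge k_0$ and $K_1\ge k_1$ is $\Theta_A(\min\{t,k_1(k_0+\ln k_1)\})$ (Theorem 13). The lower bound holds for every $t$ (Theorem 11).
3. Those matrices of [6] described in Definition 14 attain the optimal order of $K_0K_1$ when $\omega/\ln t\to\infty$ and $t/s\to\infty$. Under a further condition on the dimension, they have a sharp threshold at $1/(2a)$ (Theorem 15).

The case $k_0=k_1$ is a quadratic bound for uniform recovery. Our main concern is the range $k_1\gg k_0$. We make no claim about OMP with extra iterations, or about recovery of only most coefficient vectors.

## 2 Recoverable sets

In this section we derive from Lemma 2 vectors that separate one column from the others.

Let $T$ be recoverable, and let $P_T$ be the orthogonal projection onto the span of its columns. For $i\in[t]$ write
$$P_T\varphi_i=\sum_{l\in T}\beta_l(i|T)\varphi_l,\qquad r(i|T)=\varphi_i-P_T\varphi_i,\qquad v(i|T)=\|r(i|T)\|_2^2.$$
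Then $\|\beta(i|T)\|_1\le1$, with strict inequality for $i\notin T$. In that case $v(i|T)=1-\sum_l\beta_lG_{il}>0$. Put
$$z(i|T)=r(i|T)/v(i|T)\quad(i\notin T),\qquad z(i|T)=0\quad(i\in T).$$
The vector $z(i|T)$ is orthogonal to the columns in $T$, and $\langle z(i|T),\varphi_i\rangle=1$ for $i\notin T$. We abbreviate $T\cup\{j\}$ and $T\setminus\{l\}$ to $T+j$ and $T-l$.

We shall often use the following fact. The set of values of at most $k$ independent uniform draws can be completed at random to a uniform $k$-set. It is therefore at least as likely to be recoverable as a uniform $k$-set.

**Lemma 4.** *Let $T$ be recoverable and $i\notin T$. Write $z(i|T)=c_i\varphi_i-\sum_{l\in T}c_l\varphi_l$.*

*(a) $\sum_{l\in T}|c_l|(1-|G_{il}|)\le1$.*

*(b) If $0<\delta\le1$ and $1-|G_{il}|\ge\delta$ for all $l\in T$, then $|c_i|+\sum_{l\in T}|c_l|\le2/\delta$.*

*(c) If $K_0\ge2$, then $|\langle z(i|T),\varphi_u\rangle|\le1$ for all $u$.*

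*Proof.* Let $\beta=\beta(i|T)$, $v=v(i|T)$ and $\sigma_l=\operatorname{sign}\beta_l$. We have
$$r(i|T)=(1-\|\beta\|_1)\varphi_i+\sum_l|\beta_l|(\varphi_i-\sigma_l\varphi_l).\tag{2}$$
Taking the inner product with $\varphi_i$ gives
$$v=(1-\|\beta\|_1)+\sum_l|\beta_l|(1-\sigma_lG_{il}).\tag{3}$$
Since $c_i=1/v$ and $c_l=\beta_l/v$, this proves (a). Under the hypothesis of (b) it gives $v\ge\delta$, which proves (b).

For (c), let $\beta_l\ne0$ and $e=\varphi_i-\sigma_l\varphi_l$. Both $|\langle e,\varphi_i\rangle|$ and $|\langle e,\varphi_l\rangle|$ equal $1-\sigma_lG_{il}$. As $\{i,l\}$ is recoverable,
$$|\langle e,\varphi_u\rangle|=|\langle e,P_{\{i,l\}}\varphi_u\rangle|\le1-\sigma_lG_{il}.$$
By (2) and (3), $|\langle r(i|T),\varphi_u\rangle|\le v$. □

**Lemma 5.** *For every recoverable $T$ and every $i\in[t]$,*
$$\sum_{l\in T}|\langle z(i|T-l),\varphi_l\rangle|\le2.$$

*Proof.* If $i\in T$, only $l=i$ contributes, and the sum is 1.

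Let $i\notin T$. The columns in $T+i$ are independent. Let $Q$ be the inverse of their Gram matrix, and let $y_u=\sum_{u'}Q_{uu'}\varphi_{u'}$ be the dual basis. Then $z(i|T)=y_i$, so $Q_{il}=-c_l$ in the notation of Lemma 4.

The vector $y_i-(Q_{il}/Q_{ll})y_l$ has coefficient zero on $\varphi_l$. It is orthogonal to the columns in $T-l$ and has inner product 1 with $\varphi_i$. Hence it equals $z(i|T-l)$, and
$$\langle z(i|T-l),\varphi_l\rangle=c_l/Q_{ll}.$$
Now $1/Q_{ll}$ is the squared distance from $\varphi_l$ to the span of the other columns in $T+i$. It is at most $1-G_{il}^2\le2(1-|G_{il}|)$. Lemma 4(a) finishes the proof. □

The next two lemmas use the standard leave-one-out and minimax arguments.

**Lemma 6.** *Fix $B\subseteq[t]$ and $i\in[t]$. Let $X_1,X_2,\dots$ be independent identically distributed indices, and put $T_m=B\cup\{X_1,\dots,X_m\}$. Let $\mathcal E_m$ be the event that $T_m$ is recoverable. Then for $m\ge1$,*
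$$\mathbb E\big[\mathbf 1_{\mathcal E_m}|\langle z(i|T_{m-1}),\varphi_{X_m}\rangle|\big]\le\frac2m\,\mathbb P(\mathcal E_m).$$

*Proof.* Put $T^{(b)}=B\cup\{X_{b'}:b'\le m,\ b'\ne b\}$. By symmetry, $m$ times the left side is
$$\mathbb E\Big[\mathbf 1_{\mathcal E_m}\sum_{b=1}^m|\langle z(i|T^{(b)}),\varphi_{X_b}\rangle|\Big].$$
A term vanishes if $X_b\in T^{(b)}$. For the other terms, $T^{(b)}=T_m-X_b$ and the indices $X_b$ are distinct. So the sum is at most 2 by Lemma 5. □

**Lemma 7.** *Suppose $K_0\ge1$. Let $I\subseteq[t]$ be nonempty and $j\notin I$. There is a vector $w=c_j\varphi_j-\sum_{l\in I}c_l\varphi_l$ such that*
$$\langle w,\varphi_j\rangle=1,\qquad\sum_{l\in I}|c_l|(1-|G_{jl}|)\le1,\qquad\max_{l\in I}|\langle w,\varphi_l\rangle|\le\frac2{K_0}.$$

*Proof.* For $T\subseteq I$ with $|T|<K_0$ and $l\in I$, put $F(T,l)=|\langle z(j|T),\varphi_l\rangle|$. Apply Lemma 6 with $B=\emptyset$ and $m=K_0$. For every distribution $\nu$ on $I$ it gives a set $T$ with $\mathbb E_{l\sim\nu}F(T,l)\le2/K_0$.

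By the minimax theorem, there is a distribution on these sets $T$ such that $\mathbb E_TF(T,l)\le2/K_0$ for every $l\in I$. Take $w=\mathbb E_Tz(j|T)$. The bound on its coefficients follows from Lemma 4(a) by convexity. □

Call $j$ *regular* if at least a quarter of the $K_1$-sets containing $j$ are recoverable. The average of this fraction over $j$ is at least $1/2$, so at least $t/3$ indices are regular.

The following lemma obtains a worst-case bound and an average bound for one and the same vector. The difficulty is that the union of a typical set and an arbitrary small set need not be recoverable.

**Lemma 8.** *Suppose $K_0\ge200$. Let $j$ be regular, $j\notin I$ and $|I|\ge t/6$. Put $\delta=\min_{l\in I}(1-|G_{jl}|)>0$ and $C_1=1680$. There is a vector $\psi=\sum_{l\in I+j}b_l\varphi_l$ such that*

*(a) $\sum_l|b_l|\le4/\delta$;*

*(b) $\langle\psi,\varphi_j\rangle=1$, and $|\langle\psi,\varphi_l\rangle|\le4/K_0$ for all $l\in I$;*

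*(c) $\|\psi\|_2^2\ge1/(8\delta)$;*

*(d) $\sum_{l\in I}|\langle\psi,\varphi_l\rangle|\le C_1t/K_1$.*

*Proof.* Take $w$ from Lemma 7. For $T\subseteq I$ with $T+j$ recoverable, define
$$\psi_T=z(j|T)+w-P_{T+j}w=z(j|T)-\sum_{l\in I}c_l\,r(l|T+j).\tag{4}$$
We show that every $\psi_T$ satisfies (a), (b) and (c), and that some $\psi_T$ satisfies (d).

Each $r(l|T+j)$ has coefficients of total absolute value at most 2, and $\sum_{l\in I}|c_l|\le1/\delta$. Together with Lemma 4(b), this gives (a).

Clearly $\langle\psi_T,\varphi_j\rangle=1$. For $u\in I$ put $\beta=\beta(u|T+j)$. Then $\langle z(j|T),\varphi_u\rangle=\beta_j$. Since $\langle w,\varphi_j\rangle=1$, the terms containing $\beta_j$ cancel, and
$$\langle\psi_T,\varphi_u\rangle=\langle w,\varphi_u\rangle-\sum_{l\in T}\beta_l\langle w,\varphi_l\rangle.$$
This gives (b).

Choose $l\in I$ and a sign $\sigma$ with $\|\varphi_j-\sigma\varphi_l\|_2^2=2\delta$. By (b), $\langle\psi_T,\varphi_j-\sigma\varphi_l\rangle\ge1/2$. The Cauchy–Schwarz inequality gives (c).

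For (d), let $X_1,X_2,\dots$ be independent and uniform on $I$. Put
$$T_m=\{X_1,\dots,X_m\},\qquad g_m=\mathbb P(T_m+j\text{ is recoverable}),\qquad M=\Big\lfloor\frac{K_1-1}{24}\Big\rfloor\ge\frac{K_1}{30}.$$
Realize the $X_b$ as those terms of an independent uniform sequence on $[t]-j$ that fall in $I$. The first $K_1-1$ terms of that sequence, together with $j$, form a recoverable set with probability at least $1/4$. The number of these terms in $I$ is binomial with mean at least $(K_1-1)/6\ge32$. By Chebyshev's inequality, it is less than $2M$ with probability at most $1/8$. Hence $g_{2M}\ge1/8$.

The sequence $g_m$ is nonincreasing, so some $m$ with $M<m\le2M$ has $g_{m-1}-g_m\le1/M$.

Put $\alpha_l=2|c_l|(1-|G_{jl}|)$, so that $\sum_{l\in I}\alpha_l\le2$. Since $v(l|T+j)\le2(1-|G_{jl}|)$, formula (4) gives
$$|\langle\psi_T,\varphi_u\rangle|\le|\langle z(j|T),\varphi_u\rangle|+\sum_{l\in I}\alpha_l|\langle z(l|T+j),\varphi_u\rangle|.$$
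Take $T=T_{m-1}$ and $u=X_m$. On the event that $T_m+j$ is recoverable, apply Lemma 6 to the first term with $B=\emptyset$ and to the others with $B=\{j\}$. On the event that $T_{m-1}+j$ is recoverable but $T_m+j$ is not, use (b). We obtain
$$\mathbb E\big[\mathbf 1_{\{T_{m-1}+j\text{ recoverable}\}}|\langle\psi_{T_{m-1}},\varphi_{X_m}\rangle|\big]\le\frac6m+\frac4{K_0M}\le\frac7M.$$
As $g_{m-1}\ge1/8$, some admissible $T$ satisfies $|I|^{-1}\sum_{l\in I}|\langle\psi_T,\varphi_l\rangle|\le56/M\le C_1/K_1$. □

A *Poisson set* with means $(\lambda_l)$ is the set of indices $l$ at which independent Poisson variables of means $\lambda_l$ are positive.

**Lemma 9.** *Suppose $K_0\ge2$ and $\varphi_j=\sum_{l\ne j}y_l\varphi_l$. A Poisson set with means $\lambda_l\ge15|y_l|$ for $l\ne j$ is recoverable with probability at most $1/8$.*

*Proof.* By monotonicity we may assume $\lambda_l=15|y_l|$ and $\lambda_j=0$. Put $L=\|y\|_1\ge1$. Draw $X_1,X_2,\dots$ independently with probabilities $|y_l|/L$. Let $g_m$ be the probability that $\{X_1,\dots,X_m\}$ is recoverable.

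Every recoverable $T$ with $j\notin T$ satisfies
$$1=\langle z(j|T),\varphi_j\rangle\le L\,\mathbb E|\langle z(j|T),\varphi_{X_1}\rangle|.$$
Lemmas 6 and 4(c) therefore give
$$\frac{g_{m-1}}L\le\frac{2g_m}m+(g_{m-1}-g_m).$$
For $m\ge4L$ it follows that $g_m\le(1-\frac1{2L})g_{m-1}$. Hence $g_m\le e^{2-m/(2L)}$ for all $m$.

The Poisson set arises from a Poisson number of draws with mean $15L$. Since $1-e^{-x}\ge2x/3$ on $[0,1/2]$, it is recoverable with probability at most
$$e^2\exp\big(-15L(1-e^{-1/(2L)})\big)\le e^{-3}<1/8.\qquad\square$$

## 3 The lower bound

In this section we turn an arbitrary matrix into one of small coherence and small density, and then bound its number of rows.

**Theorem 10.** *There is an absolute constant $C$ with the following property. For every real $s\times t$ matrix $\Phi$ with unit columns and $K_0(\Phi)\ge1$, there is a real matrix $\Psi$ with $s$ rows and at least $t/26$ unit columns such that*
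$$\mu(\Psi)\le\frac C{K_0(\Phi)},\qquad a(\Psi)\le\frac C{K_1(\Phi)}.$$

*Proof.* If $K_0<200$, let the $t$ columns of $\Psi$ run cyclically through $K_1\le s$ orthonormal vectors. Then $\mu(\Psi)\le1$ and $a(\Psi)\le2/K_1$, which suffices. So assume $K_0\ge200$, and put $\Lambda=C_1t/K_1$.

Start with the set $J$ of regular indices, and give each of them load zero. While $|J|\ge t/6+1$, perform the following round.

1. Choose distinct $j,j'\in J$ minimizing $1-|G_{jj'}|$, and call the minimum $\delta_j$.
2. Take $\psi_j$ from Lemma 8 with $I=J-j$.
3. Add $|\langle\psi_j,\varphi_l\rangle|$ to the load of each $l\in J-j$.
4. Delete from $J$ the index $j$ and all indices whose load exceeds $\Lambda$.

Suppose there are $n$ rounds. By Lemma 8(d) the total load is at most $n\Lambda$, so at most $2n$ indices are deleted. Thus $2n>t/3-t/6-1$. As $t\ge200$, we get $n\ge t/13$.

Put $\hat\psi_j=\psi_j/\|\psi_j\|_2$, and let $j$ be chosen before $i$. Then $\delta_j\le\delta_i$, because $J$ shrinks. Write $\psi_i=\sum_lb_l\varphi_l$ as in Lemma 8. Parts (c) and (a) of that lemma give
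$$|\langle\hat\psi_j,\hat\psi_i\rangle|\le8\delta_i\sum_l|b_l|\,|\langle\psi_j,\varphi_l\rangle|,\qquad8\delta_i\sum_l|b_l|\le32.\tag{5}$$
Every $l$ in this sum belonged to $J-j$ in the round of $j$. So Lemma 8(b) gives $|\langle\hat\psi_j,\hat\psi_i\rangle|\le128/K_0$.

Every such $l$ also has load at most $\Lambda$ when the round of $i$ begins. Summing (5) over all earlier $j$ therefore gives at most $32\Lambda$. Hence
$$\sum_{i\ne j}|\langle\hat\psi_i,\hat\psi_j\rangle|\le64\Lambda n.$$
At least $n/2$ of the chosen indices $j$ satisfy $\sum_{i\ne j}|\langle\hat\psi_i,\hat\psi_j\rangle|\le128\Lambda$. Let $\Psi$ consist of the corresponding vectors. Then
$$a(\Psi)\le\frac{26(1+128\Lambda)}t\le\frac{26(1+128C_1)}{K_1}.\qquad\square$$

**Theorem 11.** *There is an absolute constant $c>0$ such that every real $s\times t$ matrix with unit columns and $K_0\ge2$ satisfies*
$$s\ge c\min\{t,\;K_1(K_0+\ln K_1)\}.$$

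*Proof.* Applying (1) to the matrix of Theorem 10 gives
$$\frac1s\le\frac{26}t+\frac{C^2}{K_0K_1}.$$
It remains to prove that $s\ge K_1\ln K_1/3600$ when $s\le t/4$. As in the group testing bound of [16], we remove many small sets of indices, each of which causes failure with probability $e^{-O(s/K_1)}$. Here these sets come from linear dependencies among the columns.

Put $k=K_1$, $p=k/(2t)$ and $D=1800s/k\ge1800$. Let $R$ be a Poisson set with all means equal to $p$, and define
$$f(J)=\mathbb P(R\cap J\text{ is recoverable}).$$
The set $R$ arises from a Poisson number of uniform draws with mean $k/2$. This number is at most $k$ with probability at least $1/2$. Hence $f(J)\ge f([t])\ge1/4$ for every $J$.

Let $|J|\ge t/2$, and let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the row space of $\Phi_J$. Its trace is at most $s$, so some $j\in J$ has $\Pi_{jj}\le2s/t\le1/2$. Since $e_j-\Pi e_j\in\ker\Phi_J$,
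$$\varphi_j=\sum_{l\in J-j}y_l\varphi_l,\qquad y_l=\frac{\Pi_{lj}}{1-\Pi_{jj}},\qquad\|y\|_2^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le\frac{4s}t.$$
For $l\in J-j$ put $\lambda_l=\max\{p,15|y_l|\}$. Let $N=\{l:\lambda_l>p\}$ and $J'=J\setminus(N+j)$. Then
$$\sum_l\frac{(\lambda_l-p)^2}p\le\frac{225\|y\|_2^2}p\le D,\qquad|N|+1\le\frac Dp+1\le\frac{3Dt}k.$$

Let $\mathcal E$ be the event that $R\cap J'$ is recoverable and $R\cap(J-j)$ is not. Replace the means on $J-j$ by $\lambda_l$. This leaves the law of $R\cap J'$ unchanged, so by Lemma 9 the new probability of $\mathcal E$ is at least $1/4-1/8$.

Under the original law, the likelihood ratio has second moment $\exp(\sum_l(\lambda_l-p)^2/p)\le e^D$. By the Cauchy–Schwarz inequality, the original probability of $\mathcal E$ is at least $e^{-D}/64$. Therefore
$$f(J')\ge f(J-j)+e^{-D}/64\ge f(J)+e^{-D}/64.$$

Starting from $J=[t]$, we can pass from $J$ to $J'$ at least $k/(6D)$ times. Since $f\le1$, we obtain $k\le384De^D\le e^{2D}$. This is the required inequality. □

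The fraction $1/2$ in Definition 1 is not delicate on the side of failure. The union of $n$ independent uniform $(K_1+1)$-sets is recoverable with probability at most $2^{-n}$. So at most a fraction $2^{-n}$ of the sets of size $n(K_1+1)\le t$ are recoverable.

## 4 The construction

In this section we match Theorem 11 with matrices over finite fields, and compare the subspace matrices with DeVore's. We begin with Tropp's cumulative coherence argument [3], applied to a random support.

**Lemma 12.** *Let $\varepsilon>0$ and $k\,a(\Phi)\le\frac12-\varepsilon$. A uniform $k$-set fails to be recoverable with probability at most $t\exp(-\varepsilon^2/\mu(\Phi))$.*

*Proof.* For a uniform $k$-set $S$, put $Y_j=\sum_{i\in S-j}|G_{ij}|$. Its terms lie in $[0,\mu]$, and its mean is at most $\frac12-\varepsilon$. Bernstein's inequality also holds for sampling without replacement [17], and gives $\mathbb P(Y_j\ge\frac12)\le e^{-\varepsilon^2/\mu}$.

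Suppose $Y=\max_jY_j<\frac12$. For $T\subseteq S$, the Neumann series shows that $\Phi_T^{\mathsf T}\Phi_T$ has an inverse of $\ell_1$ operator norm at most $1/(1-Y)$. So $\|\Phi_T^\dagger\varphi_j\|_1\le Y/(1-Y)<1$ for $j\notin T$. Apply Lemma 2. □

This is a converse to Theorem 10. If $K_0(\Phi)$ exceeds a sufficiently large multiple of $\ln t$, the coherence and density of $\Psi$ certify both levels of $\Phi$ up to constant factors.

**Theorem 13.** *Fix $A\ge1$, and let $2\le k_0\le k_1\le t\le k_1^A$ be integers. Among real matrices with $t$ unit columns, $K_0\ge k_0$ and $K_1\ge k_1$, the least number of rows is*
$$\Theta_A\big(\min\{t,\;k_1(k_0+\ln k_1)\}\big).$$
*Explicit normalized binary matrices attain this order.*

*Proof.* Theorem 11 gives the lower bound. For the upper bound we use the matrices of Kautz and Singleton [14], shortened in the manner of [15]. Put
$$r=\lceil A\rceil,\qquad\omega=r\lceil\max\{2k_0,16\ln(2t)\}\rceil.$$
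Choose a prime $q$ between $\max\{8k_1,\omega\}$ and twice this number. Then $\omega=O_A(k_0+\ln k_1)$ and $q=O_A(k_1)$. If $t\le\omega q$, use the identity matrix of order $t$.

Otherwise choose $E\subseteq\mathbb F_q$ with $|E|=\omega$, and index the rows by $E\times\mathbb F_q$. Index the columns by $t\le q^{r+1}$ polynomials of degree at most $r$. Choose these as complete classes $\{f+b:b\in\mathbb F_q\}$ together with part of one further class. The column of $f$ has entry $\omega^{-1/2}$ in the rows $(x,f(x))$ and is zero elsewhere.

We have $\mu\le r/\omega\le1/(2k_0)$, so $K_0\ge k_0$. Each row has at most $\lceil t/q\rceil$ nonzero entries, so $a\le2/q\le1/(4k_1)$. Lemma 12 with $\varepsilon=1/4$ gives $K_1\ge k_1$. □

Next we recall the matrices of [6, Definition 8], with the parameters $l=h=h_1=h_2=0$, $n=m+d$, $i_1=d$ and $i_2=d+1$ of that paper.

**Definition 14.** *Let $q$ be a prime power, $d\ge1$ and $m\ge d+2$. Fix an $m$-dimensional subspace $W$ of $V=\mathbb F_q^{m+d}$. Among the subspaces $U$ with $U+W=V$, those of dimension $d$ index the rows and those of dimension $d+1$ index the columns. Let $\Phi(q,d,m)$ be their inclusion matrix with normalized columns.*

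The rows correspond to matrices $X\in\mathbb F_q^{d\times m}$. A column is then a set $\{X+by:b\in\mathbb F_q^{d\times1}\}$, where $y$ is a nonzero row vector. The column weight $\omega$, the row weight $\rho$ and the size are
$$\omega=q^d,\qquad\rho=\frac{q^m-1}{q-1},\qquad s=q^{dm},\qquad t=\frac{s\rho}\omega.$$
Two rows lie in at most one common column. Thus $\mu=1/\omega$ and $a=\omega/s$.

**Theorem 15.** *The matrix $\Phi(q,d,m)$ satisfies $\lfloor\omega/2\rfloor\le K_0<\omega$. Let the parameters vary so that $\omega/\ln t\to\infty$, and fix $\varepsilon>0$.*

*(a) If $k\le(\frac12-\varepsilon)/a$, the fraction of recoverable $k$-sets tends to 1. In particular, $K_0K_1\ge(\frac14-o(1))s$.*

*(b) If also $m/d\to\infty$ and $k\ge(\frac12+\varepsilon)/a$, this fraction tends to 0. In this case $K_1=(1+o(1))/(2a)$.*

*Proof.* The coherence gives $K_0\ge\lfloor\omega/2\rfloor$. Fix a column with direction $y$, and a direction $y'$ independent of $y$. The $\omega$ columns of direction $y'$ through its rows are pairwise disjoint. The projection of the fixed column onto their span has $\omega$ coefficients equal to $1/\omega$. So $K_0<\omega$ by Lemma 2. Part (a) follows from Lemma 12.

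For (b), fix $\lambda$ with $\frac12<\lambda<\min\{1,\frac12+\varepsilon\}$. For an integer $H\ge1$ put
$$c_b=1+\lambda+\dots+\lambda^{H-b}\quad(1\le b\le H),\qquad c_{H+1}=0.$$
Then $c_b-\lambda c_{b+1}=1$. Since $\lambda/(1-\lambda)>1$, we can fix $H$ and then $\gamma\in(0,1-\lambda)$ so that
$$\lambda c_1>1+4\gamma c_1.\tag{6}$$

Include each column in a set $R$ independently with probability $p=\lambda/\rho$. The mean of $|R|$ is $\lambda/a\to\infty$, so $|R|\le k$ with probability tending to 1. By monotonicity, it suffices to show that $R$ is recoverable with probability tending to 0.

Call two columns adjacent if they share a row. Each column is adjacent to $\omega(\rho-1)$ others. Fix a column $j$. By Chernoff's bounds and $\omega/\ln t\to\infty$, the following hold with probability tending to 1:

- $j\notin R$;
- every column has between $(\lambda-\gamma)\omega$ and $(\lambda+\gamma)\omega$ neighbours in $R$;
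- every row lies in at most $\gamma\omega$ members of $R$.

Let $B$ be the ball of radius $H$ about $j$ in the graph on $R+j$. On these events $|B|\le2\omega^H$. For $u\ne j$, let $B_u\subseteq B$ be the corresponding ball after $u$ is deleted. Call $u$ *exceptional* if $u\in R$, $|B_u|\le2\omega^H$, and two distinct rows of $u$ are covered by members of $B_u$.

The ball $B_u$ is independent of the event $u\in R$, and it equals $B$ when $u\notin R$. At most $(\omega|B|)^2$ columns contain two rows covered by $B$. So the expected number of exceptional columns is at most
$$\frac p{1-p}\cdot4\omega^{2H+2}=O\big(q^{\,d(2H+2)+1-m}\big)\to0.$$
We may thus assume that there are none.

Let $N_b$ be the set of vertices at distance $b$ from $j$, and let $u\in N_b$ with $1\le b\le H$. The neighbours of $u$ in $N_{b-1}\cup N_b$ belong to $B_u$. They therefore all meet $u$ in the same row, and at most $\gamma\omega$ of them lie in $R$. Hence the number of neighbours of $u$ in $N_{b+1}$ differs from $\lambda\omega$ by at most $2\gamma\omega$.

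Let $x$ equal $(-1)^{b-1}c_b$ on $N_b$ for $1\le b\le H$, and zero elsewhere. For $u\in N_b$ in its support,
$$|\langle\Phi x,\varphi_u\rangle|\le c_b-\lambda c_{b+1}+3\gamma c_1=1+3\gamma c_1.$$
On the other hand, $\langle\Phi x,\varphi_j\rangle\ge(\lambda-\gamma)c_1$. By (6), the first selection of OMP lies outside $\operatorname{supp}x\subseteq R$. So $R$ is not recoverable. □

When $t/s\to\infty$, Theorem 11 gives $K_0K_1=O(s)$ for every matrix with $K_0\ge2$. In that range the product in Theorem 15(a) is optimal up to a constant factor. We finish with the comparison that motivated [6].

**Example 16.** DeVore's matrix [5] of fixed degree $r\ge2$ over $\mathbb F_{q'}$ has $s=q'^2$, $t=q'^{\,r+1}$ and $\mu\le r/q'$. Thus $K_0\ge\lfloor q'/(2r)\rfloor$ and $t/s\to\infty$. Theorem 11 gives
$$K_0=\Theta_r(\sqrt s),\qquad K_1=\Theta_r(\sqrt s).$$

Now take $\Phi(q,1,m)$ with $m=\lfloor q/(32\ln q)\rfloor$ and $q\to\infty$. Then $q\sim32\ln s$, $t=s^{2-o(1)}$ and $\ln(2t)\le2m\ln q\le q/16$. Lemma 12 with $\varepsilon=1/4$ gives $K_1\ge\lfloor s/(4q)\rfloor$. With Theorem 11 and the bounds on $K_0$ in Theorem 15, we obtain
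$$K_0=\Theta(\ln s),\qquad K_1=\Theta(s/\ln s).$$

On typical supports, these subspace matrices exceed DeVore's by a factor of order $\sqrt s/\ln s$. On the worst support they lose a factor of the same order. By Theorem 11, no real matrix with unit columns and $t/s\to\infty$ can have this gain without this loss.
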